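# Point identification of natural effects from discordant pairs in the presence of shared unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural effects can in general only be bounded when the mediator and the outcome have unmeasured common causes. We show that they are point identified from exposure-discordant pairs, such as twins, when these causes are shared within the pair and the mediator follows a logistic model with a pair-specific intercept. The confounder may have any dimension and distribution, and may act on the outcome in any way. For a binary mediator, the indirect effect is exactly a product of two observable differences. The identification formula extends to arbitrary mediators with a homogeneous odds ratio. We then prove two converses. We characterize the models for a categorical mediator that give identification from pairs, and we show that the logit is the only link that gives identification from families of any fixed size. Both converses hold even when the outcome is logistic with a known predictor. With two pairs per family, we obtain bounds that need no mediator model and reduce to a point exactly when the odds ratio is homogeneous. Confidence intervals and an exact test are provided.

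## 1 Introduction

Mediation analysis asks how much of the effect of an exposure is transmitted by an intermediate variable. Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) make the question precise. A central obstacle to their identification is unmeasured mediator-outcome confounding, which persists when the exposure is randomized.

Doretti and Stanghellini (2024) study what logistic models for a binary mediator and outcome can deliver when the outcome is confounded, for instance by genetic factors. They replace cross-world independence by Partially Constant Cross-World Dependence (PC-CWD; see also Lok and Bosch, 2021). They represent confounding by one unknown shift $\psi$ of the outcome logit, common to all exposure and mediator levels, and obtain bounds by varying it. A genetic confounder, however, shifts both logits, by amounts that differ between families and are shared by relatives. This raises two questions. If each family has its own shifts, with an arbitrary joint distribution, can natural effects be recovered from a fixed number of relatives? If so, which of the two logistic models is responsible?

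Other approaches to mediator-outcome confounding give bounds (Sjölander, 2009; Ding and VanderWeele, 2016), combine heteroscedasticity with a partially linear outcome (Fulcher et al., 2019; Sun and Ye, 2023), or require proxies satisfying completeness conditions (Dukes et al., 2023). Methods for repeated measurements restrict how the confounder enters the outcome, so that it can be differenced away (Josephy et al., 2015; Deng et al., 2026; Wu and Xiao, 2026). In nonlinear models, average effects are often only partially identified, even under a fixed-effects logit (Davezies et al., 2021).

We answer both questions. Two relatives suffice, no outcome model is needed, and the logistic model that matters is the mediator's (Theorem 1). We also show that this model is essentially necessary, for pairs (Theorem 2) and, among link functions, for every family size (Theorem 3). The last result contrasts with what is known for regression slopes. There the logit is the only identifying link with two observations (Chamberlain, 2010), but other links work with three or more (Davezies et al., 2023).

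Theorem 1 builds on conditioning a nuisance parameter out of a pair (Rasch, 1960; Liang and Qin, 2000). Its cancellation of a normalizing constant by an auxiliary draw also appears in Monte Carlo methods (Murray et al., 2006). The closest work is that of Skinner and D'Arrigo (2011) and Arkhangelsky and Imbens (2019), who remove cluster-level confounding by conditioning on a sufficient statistic of the assignment model. That argument identifies effects only in clusters where assignment varies. What is new here is that natural effects require exactly those comparisons, with exactly the weights that the data supply.

Section 2 sets out the framework. Section 3 states the identification theorem and its converses, and Section 4 gives bounds without a mediator model. Section 5 treats sampling variability, Section 6 gives an example and Section 7 discusses limitations. Proofs are in the appendices.

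## 2 Background

### 2.1 Notation and assumptions

Member $j$ of a family has exposure $X_j$, mediator $M_j$ and bounded outcome $Y_j$. The counterfactuals $M_j(x)$, $Y_j(x,m)$ and $Y_j(x)=Y_j(x,M_j(x))$ satisfy consistency. The unmeasured variable $U$ collects what the members share and takes values in an arbitrary space.

All statements are conditional on the observed covariates and on $X_1=x$, $X_2=x^\star$. The dependence of the exposures on $U$ is therefore unrestricted. Put
$$\theta=E\{Y_1(x,M_1(x^\star))\}.$$
On a scale $h$, such as the identity, the logarithm or the logit, the natural indirect and direct effects are
$$\mathrm{NIE}=h(EY_1)-h(\theta),\qquad \mathrm{NDE}=h(\theta)-h\{EY_1(x^\star)\}.\tag{1}$$
These are effects on the exposed members of discordant pairs (cf. Vansteelandt and VanderWeele, 2012). They are population effects if the exposures are randomized.

We assume:

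- *(i)* $(M_1,Y_1)\perp\!\!\!\perp M_2\mid U$;
- *(ii)* given $U$, the variable $M_2$ has the same law as $M_1(x^\star)$;
- *(iii)* $E\{Y_1(x,M_1(x^\star))\mid M_1(x^\star)=m,U\}=E\{Y_1(x)\mid M_1(x)=m,U\}$.

Assumption *(i)* says that the second member's mediator is linked to the first member only through $U$. Assumption *(ii)* is the within-family form of no exposure-mediator confounding. Assumption *(iii)* is PC-CWD given $U$. For the direct effect only, we also need the usual premise of sibling comparisons, $EY_1(x^\star)=EY_2$.

For example, *(i)–(iii)* hold if
$$M_j(x)=a(x,U,\varepsilon_j),\qquad Y_j(x,m)=b(x,m,U,\eta_j),$$
where $a,b$ are arbitrary and $\varepsilon_1,\varepsilon_2$ are i.i.d. and independent of $(U,X_1,X_2,\eta_1,\eta_2)$. The $\eta_j$ may depend on the exposures. The indirect effect thus tolerates any exposure-outcome confounding, shared or not.

### 2.2 The within-family mediation formula

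Let $f_U$ and $f_U^\star$ be the laws of $M_1(x)$ and $M_1(x^\star)$ given $U$, assumed mutually absolutely continuous. Let $q_U(m)=E(Y_1\mid M_1=m,U)$. By *(iii)*,
$$\theta=E\int q_U(m)\,f_U^\star(dm).\tag{2}$$
This does not yet identify $\theta$. The outcome is observed at a mediator drawn from $f_U$, and the weight $df_U^\star/df_U$ that would correct for this cannot be estimated consistently from a few relatives.

## 3 Point identification

### 3.1 The exchange formula

For a binary mediator, consider the model
$$\operatorname{logit}P\{M_j(x)=1\mid U\}=\alpha(U)+r_\gamma(x;c),\tag{3}$$
where $c$ denotes the covariates and both $\alpha$ and $r_\gamma$ are arbitrary. Its counterpart for a general mediator is a homogeneous odds ratio:

- *(iv)* $f_U(dm)=t(m)f_U^\star(dm)/Z_U$ for an unknown function $t>0$ that does not depend on $U$, where $Z_U=\int t\,df_U^\star$.

Model (3) corresponds to $t(m)=e^{\gamma m}$, with $\gamma=r_\gamma(x;c)-r_\gamma(x^\star;c)$. Multinomial logit, Poisson and homoscedastic normal regressions with family intercepts also satisfy *(iv)*. The law $f_U^\star$ is unrestricted, and the mediator may be a vector.

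**Theorem 1.** *Let $\mu(a,b)=E(Y_1\mid M_1=a,M_2=b)$. Under (i)–(iv), the law of $(M_2,M_1)$ has density $w(a,b)=t(b)/t(a)$ with respect to that of $(M_1,M_2)$, and*
$$\theta=E\{w(M_1,M_2)\,Y_1\}=E\{\mu(M_2,M_1)\}.\tag{4}$$
*Hence the NIE is point identified on every scale, and so is the NDE if $EY_1(x^\star)=EY_2$. For a binary mediator, with $\pi_{ab}=P(M_1=a,M_2=b)$,*
$$EY_1-\theta=(\pi_{10}-\pi_{01})\,\{\mu(1,0)-\mu(0,1)\}.\tag{5}$$

In words, one regresses the exposed member's outcome on both mediators, and averages the regression with its arguments exchanged. See Appendix A for the proof.

The product formula (5) has a simple explanation. Write $p=f_U(1)$ and $s=f_U^\star(1)$. Under (3),
$$p(1-s)=e^\gamma(1-p)s,\qquad p-s=(e^\gamma-1)(1-p)s.$$
By the first identity, pairs with mediators $(1,0)$ and $(0,1)$ have the same distribution of $U$, so comparing them is unconfounded. By the second, this distribution weights each family in proportion to the effect of exposure on its mediator. That is the weighting which the indirect effect requires.

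Formula (4) does not involve $Y_2$. The second mediator can therefore be a pre-exposure measurement on the same person, provided that carry-over and period effects do not invalidate *(i)* and *(ii)*.

### 3.2 Necessity of the mediator model

To ask what could replace *(iv)*, we use a setting favourable to identification. A family has $n\ge1$ members exposed to $x$ and $k\ge1$ exposed to $x^\star$. Given $U$, members are independent and their law depends only on their exposure. The mediator takes finitely many values. The outcome is binary and follows the shifted model of Doretti and Stanghellini, with a family-specific shift:
$$\operatorname{logit}P(Y_j=1\mid X_j=x',M_j=m,U)=\psi+r_\beta(x',m).\tag{6}$$
The numbers $r_\beta(x',m)$, for $x'\in\{x,x^\star\}$ and all $m$, are taken to be distinct and *known*.

A *mediator model* is a set $\mathcal S$ of pairs $(f,f^\star)$ of strictly positive probability vectors. The variable $U=(f,f^\star,\psi)$ may have any distribution on $\mathcal S\times\mathbb R$. We say that $\mathcal S$ *identifies* $\theta$ if any two such distributions with the same observed law give the same value of (2). Failure here implies failure for an unrestricted outcome.

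**Lemma 1.** *If $\mathcal S$ identifies $\theta$, then for each $m$ there is a polynomial $A_m$ of degree at most $n+k-1$ such that*
$$f^\star(m)=f(m)\,A_m(f,f^\star)\quad\text{on }\mathcal S.\tag{7}$$
*If $n=k=1$, then $A_m$ is a linear form in $f^\star$.*

**Theorem 2.** *Let $n=k=1$, and suppose that the vectors $f^\star$ occurring in $\mathcal S$ cover a nonempty open subset of the simplex. Then $\mathcal S$ identifies $\theta$ if and only if there are a partition of the mediator values into blocks $B$, and positive constants $\lambda_B$ and $t(m)$, such that throughout $\mathcal S$*
$$f(m)=\lambda_B\,\frac{t(m)f^\star(m)}{\sum_{b\in B}t(b)f^\star(b)},\qquad m\in B.\tag{8}$$

With one block, (8) is assumption *(iv)*. With several, it says that the block containing $M_1(x)$ is independent of $U$, which assumes part of the confounding away. For a binary mediator there are thus exactly two routes to identification: the logistic model (3), or a mediator that is unconfounded under exposure. Both results are proved in Appendix B.

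Larger families give more freedom in (7), so one might expect other links to become usable. For a distribution function $F$, let $\mathcal S_\gamma$ be the binary mediator model
$$f(1)=F(u+\gamma),\qquad f^\star(1)=F(u),\qquad u\in\mathbb R.\tag{9}$$

**Theorem 3.** *Let $F$ have a continuous, strictly positive density on $\mathbb R$. The following are equivalent.*

- *(a) $F$ is logistic, that is, $\operatorname{logit}F$ is affine.*
- *(b) Under (9), $\theta$ is identified from pairs, with $\gamma$ unknown and the outcome unrestricted.*
- *(c) For some fixed $(n,k)$ and some sequence of nonzero $\gamma_i\to0$, each $\mathcal S_{\gamma_i}$ identifies $\theta$ under (6).*

The proof is in Appendix C. Thus, for any other link, no family size gives identification for all $\gamma$, even when every regression coefficient is known. When identification fails, it fails at every observed law in the relative interior of the model. Indeed, such a law is a mixture that gives positive weight to a law at which identification fails.

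Some models are excluded directly by (7). For the probit link with $\gamma\ne0$, one of the ratios $f^\star(m)/f(m)$ is unbounded and so is not a polynomial. A logit whose coefficient takes two values across families also fails, since $s/p$ then has two different limits at $(p,s)=(0,0)$.

A single value of $\gamma$ would not suffice in *(c)*. For the complementary log-log link with $\gamma=-\log2$, we have $1-s=(1-p)^2$. If member 3 is also exposed, then $\theta=E\{Y_1(1+M_1-M_3)\}$.

## 4 Interval identification

Assumption *(iv)* can be checked when families contain a second discordant pair. Let the mediator take finitely many values, each with positive probability given $U$, and let $0\le Y_1\le1$. Suppose that, given $U$, the pair $(M_3,M_4)$ is an independent copy of $(M_1,M_2)$. Define
$$T_{ab}(m,m')=\frac{1\{m=a,m'=b\}}{\pi_{ab}}-\frac{1\{m=b,m'=a\}}{\pi_{ba}},$$
$$\kappa_{ab}=E\{T_{ab}(M_1,M_2)\,T_{ab}(M_3,M_4)\}.$$

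**Theorem 4.** *In this setting, under (i)–(iii), every $\kappa_{ab}$ is nonnegative and*
$$\bigl|\theta-E\{\mu(M_2,M_1)\}\bigr|\le\frac12\sum_{a<b}(\pi_{ab}+\pi_{ba})\sqrt{\kappa_{ab}}.\tag{10}$$
*The right-hand side is zero if and only if (iv) holds.*

See Appendix D. The bounds are observable and contain no sensitivity parameter. When the odds ratio is homogeneous, the observed law reveals this, and $\theta$ is point identified with no model assumed for either the mediator or the outcome. We do not claim that (10) is sharp otherwise.

## 5 Confidence intervals

Take $N$ independent pairs from one exposure and covariate stratum, with a categorical mediator and all $\pi_{ab}>0$. Cell proportions and cell means give $\hat\theta=\sum_{a,b}\hat\pi_{ba}\hat\mu(a,b)$. We have
$$\hat\theta-\theta=\sum_{a,b}\hat\pi_{ba}\{\hat\mu(a,b)-\mu(a,b)\}+\sum_{a,b}(\hat\pi_{ba}-\pi_{ba})\mu(a,b).$$
Since $\hat\pi_{ba}/\hat\pi_{ab}\to w(a,b)$, the estimator equals, up to $o_p(N^{-1/2})$, the sample mean of
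$$W=w(M_1,M_2)\{Y_1-\mu(M_1,M_2)\}+\mu(M_2,M_1).$$
Hence $(\bar Y_1,\hat\theta,\bar Y_2)$ is asymptotically normal with covariance matrix $N^{-1}\operatorname{Var}(Y_1,W,Y_2)$. The delta method gives intervals for (1) on any smooth scale.

For general mediators, $W$ is doubly robust. If working functions $\tilde w,\tilde\mu$ replace $w,\mu$, Theorem 1 gives $E\tilde\mu(M_2,M_1)=E(w\tilde\mu)$. The resulting bias is therefore $E\{(\tilde w-w)(\mu-\tilde\mu)\}$, with all functions evaluated at $(M_1,M_2)$.

For a binary mediator and outcome, (5) shows that the NIE vanishes exactly when $\pi_{10}=\pi_{01}$ or $\mu(1,0)=\mu(0,1)$. The exact McNemar test and Fisher's exact test address these two hypotheses. The larger of their $p$-values is valid in finite samples for the hypothesis of no indirect effect.

## 6 Illustration

Consider two equally frequent types of family, each with exposure-mediator odds ratio 3.

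| Type | $f_U^\star(1)$ | $f_U(1)$ | $q_U(0)$ | $q_U(1)$ |
|---|---|---|---|---|
| Low risk | 0.10 | 0.25 | 0.2 | 0.1 |
| High risk | 0.50 | 0.75 | 0.9 | 0.6 |

On the risk difference scale, the NIE is $\tfrac12\{0.15(-0.1)+0.25(-0.3)\}=-0.045$. The ordinary mediation formula gives $0.2(0.475-0.375)=0.020$, which has the wrong sign. Formula (5) gives $(0.3-0.1)(0.4125-0.6375)=-0.045$.

## 7 Discussion

The two logistic models play very different roles under shared confounding. The mediator model turns one extra binary observation into point identification, however complex the confounder and its action on the outcome. The outcome model is not needed for this, and by Theorems 2 and 3 it cannot make up for a different mediator model.

The method requires a second member who is comparable in the sense of *(ii)*, so members should agree on the covariates that affect the mediator. Without randomization, the effects refer to discordant families. Mediator-outcome confounders specific to one member are permitted only insofar as PC-CWD survives them. Finally, Theorem 3 concerns link functions. We have not classified all mediator models that give identification from three or more members.

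## Appendix A. The exchange formula

By *(i)*, *(ii)* and *(iv)*, the laws of $(M_1,M_2)$ and $(M_2,M_1)$ given $U$ are, respectively,
$$\frac{t(a)}{Z_U}f_U^\star(da)f_U^\star(db)\qquad\text{and}\qquad\frac{t(b)}{Z_U}f_U^\star(da)f_U^\star(db).$$
The second has density $w$ with respect to the first. As $w$ does not depend on $U$, the same holds after averaging over $U$. In particular, $\mu(M_2,M_1)$ is well defined almost surely.

By *(i)*, $E(Y_1\mid M_1,M_2,U)=q_U(M_1)$. Therefore
$$E\{w(M_1,M_2)Y_1\mid U\}=\int q_U(a)f_U^\star(da)\int\frac{t(b)}{Z_U}f_U^\star(db)=\int q_U(a)f_U^\star(da).$$
Together with (2), this gives the first equality in (4). The second follows from
$$E\{w(M_1,M_2)Y_1\}=E\{w(M_1,M_2)\mu(M_1,M_2)\}=E\{\mu(M_2,M_1)\}.$$
For a binary mediator, $EY_1-\theta=\sum_{a,b}\pi_{ab}\{\mu(a,b)-\mu(b,a)\}$, which is (5). ∎

## Appendix B. Necessary conditions

**Proof of Lemma 1.** We begin with a linear algebra argument familiar from functional differencing (Bonhomme, 2012). For $z=(f,f^\star,\psi)$, let $\rho(z)$ be the vector of probabilities of the observable configurations $o=(m_j,y_j)_{j\le n+k}$. Let
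$$\theta(z)=\sum_m f^\star(m)\operatorname{expit}\{\psi+r_\beta(x,m)\}.$$
Suppose that $\sum_l a_l\rho(z_l)=0$ for finitely many $z_l$, with the $a_l$ not all zero. Summing coordinates gives $\sum_l a_l=0$. After a common normalization, the positive and negative parts of $(a_l)$ are two distributions of $U$ with the same observed law. Identification gives $\sum_l a_l\theta(z_l)=0$. Hence $\rho(z)\mapsto\theta(z)$ extends to a linear functional, and
$$\theta(z)=\sum_o c_o\,\rho_o(z)$$
for constants $c_o$.

Fix $(f,f^\star)$. Both sides are rational functions of $\zeta=e^\psi$, so they have equal residues at $\zeta_m=-e^{-r_\beta(x,m)}$. The residue on the left is $\zeta_m f^\star(m)$.

Each $\rho_o$ is a monomial of degree $n+k$ in $(f,f^\star)$, multiplied by a rational function of $\zeta$ alone. Since the values of $r_\beta$ are distinct, this function has a pole at $\zeta_m$ only if a member exposed to $x$ has mediator $m$ in $o$. In that case the monomial is divisible by $f(m)$. Dividing by $\zeta_m$ proves (7). If $n=k=1$, the monomials concerned are $f(m)f^\star(b)$, so $A_m$ is a linear form in $f^\star$. ∎

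**Proof of Theorem 2.** Suppose that (8) holds, and let $B(m)$ be the block containing $m$. Conditioning on $U$ as in Appendix A gives
$$\theta=E\left[Y_1\,\frac{t(M_2)\,1\{M_2\in B(M_1)\}}{\lambda_{B(M_1)}\,t(M_1)}\right],$$
so $\theta$ is identified.

Conversely, Lemma 1 gives $f(m)=f^\star(m)/A_m(f^\star)$ with nonzero linear forms $A_m$. Thus
$$\sum_m \frac{f^\star(m)}{A_m(f^\star)}=1$$
on an open subset of the simplex. Both sides are homogeneous of degree zero, so this is an identity of rational functions.

Put two mediator values in the same block when their forms are proportional. Write $A_m=L_B/d_m$ for $m\in B$, with $d_m\ne0$, and set $N_B=\sum_{m\in B}d_mf^\star(m)$. Then $\sum_B N_B/L_B=1$. After clearing denominators, we see that $L_B$ divides $N_B\prod_{B'\ne B}L_{B'}$. The forms $L_B$ are pairwise nonproportional, so $N_B=\lambda_BL_B$ for a nonzero constant $\lambda_B$. Therefore
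$$f(m)=\lambda_B\,d_mf^\star(m)/N_B,\qquad m\in B.$$
Summing over $B$ shows that $\lambda_B>0$. Positivity of $f$ and $f^\star$ shows that the $d_m$ in a block have the same sign. Taking $t(m)=|d_m|$ gives (8). ∎

## Appendix C. Uniqueness of the logit link

Theorem 1 gives *(a)* ⇒ *(b)*, and *(b)* ⇒ *(c)* is immediate. To prove *(c)* ⇒ *(a)*, we use three classical facts.

**Fact 1** (Forster, 1981, §8). Let $g(p)$ be analytic on an interval and satisfy a nonzero polynomial equation in $(p,g)$. Then $p$ and $g$ extend meromorphically to a compact connected Riemann surface on which $(p,g)$ is injective outside a finite set. If $p$ has degree one there, $g$ is rational.

We use the following consequence. Suppose that $p$ takes a finite value $a$ with total multiplicity at least two on some set of points. Local coordinates with $p-a=z^e$ give two different holomorphic maps $\sigma_1,\sigma_2$ of a disc into the surface. They are centred at points of that set, and $p\circ\sigma_1=p\circ\sigma_2$ is nonconstant. Injectivity then forces $g\circ\sigma_1\not\equiv g\circ\sigma_2$.

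**Fact 2** (Jouanolou, 1979). A nonzero polynomial vector field on $\mathbb C^2$ with infinitely many irreducible invariant algebraic curves has a nonconstant rational first integral.

**Fact 3** (Bertini–Krull; see Bodin, 2008). Every nonconstant rational function on $\mathbb C^2$ is a univariate rational function of some $A/B$, where $A,B$ are coprime polynomials and $A-cB$ is irreducible for all but finitely many $c\in\mathbb C$.

Assume *(c)*, passing to a subsequence so that the $\gamma_i$ are distinct. On $(0,1)$ define
$$\phi_i(p)=F\{F^{-1}(p)-\gamma_i\},\qquad v(p)=F'\{F^{-1}(p)\}>0.$$
Thus $\phi_i$ is the flow of $dp/du=v(p)$ at time $-\gamma_i$.

On the curve $s=\phi_i(p)$, Lemma 1 gives $s=pA_1$ and $1-s=(1-p)A_0$, with polynomials depending on $i$. Since $p-s=p(1-s)-(1-p)s$, the polynomial
$$H_i(p,s)=p-s-p(1-p)\{A_0(p,s)-A_1(p,s)\}$$
has degree at most $n+k+1$ and satisfies
$$H_i\{p,\phi_i(p)\}=0,\qquad H_i(0,s)=-s,\qquad H_i(1,s)=1-s.\tag{11}$$
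By the implicit function theorem, its complex zero set near $(0,0)$ is a single holomorphic graph $s=g_i(p)$. Its zero set near $(1,1)$ is also a single graph.

**Step 1: $v$ is piecewise algebraic.** The functions $v_i(p)=\{p-\phi_i(p)\}/\gamma_i$ converge pointwise to $v$. They satisfy $K_i(p,v_i(p))=0$, where $K_i(p,y)=H_i(p,p-\gamma_iy)$ is a nonzero polynomial of bounded degree. Normalize the coefficient vectors and take a convergent subsequence. This gives $K\ne0$ with $K(p,v(p))=0$.

Remove repeated factors of $K$. Outside the finitely many zeros of its leading coefficient and discriminant in $y$, its roots are simple. As $v$ is continuous, it is analytic on each of the finitely many remaining subintervals of $(0,1)$.

**Step 2: $v$ is rational.** Fix one such interval $J$, and let $S$ be the surface of $v|_J$ given by Fact 1. Let $\omega=dp/v$, and let $\xi$ be the meromorphic vector field with $\omega(\xi)=1$. Let $\Sigma$ be the finite set of poles of $\xi$ and of $p$.

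Any compact subset of $S\setminus\Sigma$ lies in a connected open set $\Omega$ that meets $J$ and has compact closure in $S\setminus\Sigma$. For large $i$, the flow $\Phi_i$ of $\xi$ at time $-\gamma_i$ is a holomorphic map from $\Omega$ into $S\setminus\Sigma$. On $\Omega$,
$$H_i(p,p\circ\Phi_i)=0,\qquad \frac{p-p\circ\Phi_i}{\gamma_i}\longrightarrow v.\tag{12}$$
The equation holds by the identity theorem, since it holds on an arc of $J$.

We claim that $\omega$ has a pole at every zero $O$ of $p$. Otherwise there is a coordinate $z$ centred at $O$, on a disc $|z|<2r$, such that $\omega=d(z^e)$ for some $e\ge1$. We may take $p$ to be finite and nonzero on the punctured disc.

Choose $\Omega$ to contain the circle $|z|=r$. Near this circle, $\Phi_i(z)$ is a branch of $(z^e-\gamma_i)^{1/e}$. Continue this branch to $z=0$ along a radius that avoids the roots of $z^e=\gamma_i$. For large $i$ it stays in the disc, and it ends at a point $z_i\ne0$. The equation in (12) persists under continuation, so
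$$0=H_i\{0,p(z_i)\}=-p(z_i)\ne0.$$
This contradiction proves the claim.

Consequently $\xi$ is holomorphic and vanishes at each zero of $p$, and $\Phi_i$ fixes these points. By (12), $p\circ\Phi_i=g_i\circ p$ near each of them.

Suppose that $p$ has degree at least two. Take $\sigma_1,\sigma_2$ as in Fact 1, with $a=0$, on a disc whose two images lie in a fixed $\Omega$. Then
$$p\circ\Phi_i\circ\sigma_1=p\circ\Phi_i\circ\sigma_2$$
near the centre, and hence on the whole disc. The limit in (12) gives $v\circ\sigma_1=v\circ\sigma_2$, contrary to Fact 1. So $v|_J$ is a rational function $v_J$.

For large $i$, the flow of $v_J$ at time $-\gamma_i$ is holomorphic on a fixed disc about zero. Its germ at zero is $g_i$, whatever the interval $J$. The flows for different intervals therefore agree on that disc, and the limit in (12) shows that all the $v_J$ coincide. Thus $v$ is rational. Since $F^{-1}$ is a primitive of $1/v$ that is unbounded at both endpoints, $v(0)=v(1)=0$.

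**Step 3: both zeros are simple.** The functions $\phi_i$ are now analytic on $(0,1)$. Their graphs are disjoint integral curves of
$$v(p)\,\partial_p+v(s)\,\partial_s.$$
By (11), each graph lies in an irreducible algebraic curve, which is therefore invariant. An algebraic curve contains only finitely many of the graphs, because it meets a general vertical line finitely often. After clearing denominators, Facts 2 and 3 give a nonconstant first integral $R=A/B$, with $A-cB$ irreducible for all but finitely many $c$.

For all but finitely many $i$, the function $R$ has a finite constant value $c_i$ on the graph of $\phi_i$. Each value occurs only finitely often. Hence, for some $i$, the polynomial $A-c_iB$ is irreducible and has infinitely many zeros in common with $H_i$. It therefore divides $H_i$. Since $H_i(0,1)=-1$, the polynomials $A$ and $B$ do not both vanish at $(0,1)$.

Subtracting a constant from $R$ or from $1/R$, we obtain a holomorphic function $I\not\equiv0$ near $(0,1)$ with
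$$I(0,1)=0,\qquad v(p)\,\partial_pI+v(s)\,\partial_sI=0.\tag{13}$$
Restricting (13) to $p=0$ and to $s=1$ gives $I(0,s)\equiv0$ and $I(p,1)\equiv0$.

Suppose that $v$ has a multiple zero at 1. Write $I=\sum_{j\ge j_0}I_j(p)(s-1)^j$ with $I_{j_0}\not\equiv0$. The coefficient of $(s-1)^{j_0}$ in (13) is $v(p)I_{j_0}'(p)$. So $I_{j_0}$ is constant, and it equals $I_{j_0}(0)=0$, a contradiction. A multiple zero at 0 is excluded in the same way, by expanding in powers of $p$.

**Step 4: each $\phi_i$ is a logit shift.** Regard $\omega=dp/v(p)$ as a differential on the Riemann sphere. Since $v>0$ on $(0,1)$, Step 3 gives
$$\operatorname{Res}_0\omega>0>\operatorname{Res}_1\omega.$$
Consider the surface of $\phi_i$ given by Fact 1, with meromorphic functions $p$ and $s$. On it, $dp/v(p)=ds/v(s)$.

At a point where $p=0$ and $s$ is finite, (11) forces $s=0$, and $s=g_i(p)$ nearby. By the consequence of Fact 1, such points have total multiplicity at most one for $p$. The same holds for points where $p=1$ and $s$ is finite.

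If $p$ had degree at least two, there would thus be points with $(p,s)=(0,\infty)$ and $(p,s)=(1,\infty)$. Pulling back a differential multiplies its residue by the local degree, a positive integer. The first point would give $\operatorname{Res}_\infty\omega>0$, and the second $\operatorname{Res}_\infty\omega<0$. Hence $p$ has degree one, and $\phi_i$ is rational.

Pullback by $\phi_i$ multiplies the sum of the absolute residues of $\omega$ by $\deg\phi_i$. It also leaves $\omega$ unchanged, and this sum is positive. So $\phi_i$ has degree one. As it fixes 0 and 1, the difference $\operatorname{logit}p-\operatorname{logit}\phi_i(p)$ is constant. Equivalently,
$$\frac{\operatorname{logit}F(u)-\operatorname{logit}F(u-\gamma_i)}{\gamma_i}$$
does not depend on $u$. Letting $i\to\infty$ shows that $\operatorname{logit}F$ has constant derivative. ∎

## Appendix D. Bounds without a mediator model

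Let
$$D_{ab}=E\{T_{ab}(M_1,M_2)\mid U\}=\frac{f_U(a)f_U^\star(b)}{\pi_{ab}}-\frac{f_U(b)f_U^\star(a)}{\pi_{ba}}.$$
Then $ED_{ab}=0$ and $D_{ba}=-D_{ab}$. Conditional independence of the two pairs gives $\kappa_{ab}=ED_{ab}^2\ge0$. By (2), *(i)* and *(ii)*,
$$\theta=\sum_{a,b}E\{f_U(b)f_U^\star(a)q_U(a)\},\qquad E\mu(M_2,M_1)=\sum_{a,b}\frac{\pi_{ba}}{\pi_{ab}}E\{f_U(a)f_U^\star(b)q_U(a)\}.$$
Subtracting, and combining the terms $(a,b)$ and $(b,a)$, gives
$$\theta-E\mu(M_2,M_1)=\sum_{a<b}E\bigl[D_{ab}\{\pi_{ab}\,q_U(b)-\pi_{ba}\,q_U(a)\}\bigr].$$
The factor in braces lies in an interval of length $\pi_{ab}+\pi_{ba}$. Since $ED_{ab}=0$, we may subtract the midpoint of this interval. The Cauchy–Schwarz inequality then gives (10).

All the $\kappa_{ab}$ vanish if and only if every ratio $f_U(a)f_U^\star(b)/\{f_U(b)f_U^\star(a)\}$ is almost surely constant. This is assumption *(iv)*. ∎
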